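# A Sharp Dimension Threshold for Stabilizing the GAN Objective with Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

When real and generated samples lie on low-dimensional sets, an optimal discriminator can typically separate them, and the minimax GAN objective gives no usable gradient. Neyshabur, Bhojanapalli and Chakrabarti proposed showing each discriminator only a random $m$-dimensional projection. We find sharp conditions under which this works for Gaussian projections and optimal discriminators.

Suppose the generator is uniformly smooth in its parameters, and its output distributions are bounded and satisfy a uniform correlation-dimension bound with exponent $s>m+4$. Then, for every data distribution, the objective averaged over projections has a Lipschitz gradient, with a constant independent of the ambient dimension. No regularity in the latent variable is needed, and the statement fails at $s=m+4$.

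For finitely many fixed projections, we consider smooth generators with an output bias on a closed $s$-dimensional latent manifold. Suppose the generator fits the data exactly at an identifiable parameter where it is an immersion, and there are at least as many projections as parameters. Then gradient descent is almost surely locally exponentially stable if and only if $s\ge m+4$.

## 1 Introduction

A generative adversarial network (Goodfellow et al., 2014) trains a generator through the gradients of a discriminator. When the discriminator is optimal, the generator minimizes the Jensen–Shannon divergence to the data. This divergence is poorly suited to distributions on low-dimensional sets. An arbitrarily small displacement can move it from zero to its maximum, where its gradient vanishes (Arjovsky & Bottou, 2017).

Neyshabur et al. (2017) proposed keeping the objective and restricting what the discriminators see. Each receives a random low-dimensional projection of its input. Their experiments showed more stable training. As an explanation, they argued that projection enlarges the relative volume of the support of a well-separated Gaussian mixture. This leaves open whether projection produces an objective on which gradient methods work, and how small the projected dimension $m$ must be.

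For a distribution of dimension $s$, the natural guess is $m\le s$, since this is about where projections acquire densities. We show that the threshold lies four dimensions lower. A projected density can vanish at the edge of its support, or in a complicated pattern inside it, and the optimal discriminator is most sensitive in these places.

We prove three results.

- **Rough distributions.** On bounded distributions with a uniform correlation-dimension bound of exponent $s>m+4$, the averaged objective has a first-order expansion with a uniformly quadratic remainder. This holds for arbitrary data and with no dependence on the ambient dimension (Theorem 3.1).
- **Sharpness.** That statement is false at $s=m+4$ (Theorem 3.2).
- **Fixed projections.** For smooth generators on a closed latent $s$-manifold, local exponential stability at an exact fit holds precisely when $s\ge m+4$. This assumes immersion, identifiability, an output bias and enough projections (Theorem 3.3).

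The first result also implies that a bounded-logit discriminator with nearly optimal *value* supplies a nearly correct *gradient*, with no bound on its Lipschitz constant (Section 4).

### 1.1 Related Work

Nagarajan & Kolter (2017) proved local stability of GAN training under assumptions on the supports. Mescheder et al. (2018) showed that unregularized training can fail for singular distributions, and restored local convergence with gradient penalties. Smooth objectives have been obtained by regularizing a transport cost (Sanjabi et al., 2018) or constraining the discriminator (Chu et al., 2020). The minimax loss fails the smoothness conditions of the latter paper. We keep that loss and add neither noise nor penalties.

Work on sliced distances asks how well projections determine a distribution (Tanguy et al., 2024; Niles-Weed & Shkrob, 2026). This addresses consistency. Stability requires bounds in the other direction, for a divergence that is not weakly continuous.

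The closest mathematical results concern projections of fractal measures. Marstrand (1954), Kaufman (1968) and Mattila (1975) developed the theory for $s>m$. Peres & Schlag (2000) obtained Sobolev regularity, and Mattila & Orponen (2016) studied overlaps of projections. Our Fourier estimates follow their method.

Using nonnegativity to control first derivatives by second derivatives goes back to Glaeser (1963) and Lions & Villani (1995). Combined with Sobolev regularity, it already gives finite Fisher information for translations when $s>m+4$. Training requires more: arbitrary velocity fields, constants free of the ambient dimension, and second variations tested against an unbounded discriminator. We obtain these from a small-set inequality (Lemma A.3). For manifolds, we combine transversality of generic projections (cf. Mather, 1973) with integration by parts in the style of Malliavin (1978).

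## 2 Training with Gaussian Projections

Let $\mathbb P_x$ be the data distribution on $\mathbb R^d$. Let $\mathbb P_\theta$ be the law of $G_\theta(Z)$, where $\theta\in\mathbb R^n$ and $Z\sim\mathbb P_z$. A projection $W$ is an $m\times d$ matrix with independent standard Gaussian entries, and $W\mu$ is the image of a measure $\mu$.

Let a generated distribution $\alpha$ and a real distribution $\beta$ have densities $p,q$ with respect to a common measure. The value of the game, shifted to vanish when they agree, is

$$
J(\alpha,\beta)=\log4+\sup_D\{\mathbb E_\beta\log D+\mathbb E_\alpha\log(1-D)\}
=\log 4+\int\varphi(p,q), \tag{1}
$$

where

$$
\varphi(p,q)=p\log\frac p{p+q}+q\log\frac q{p+q}.
$$

The optimal discriminator is $D^*=q/(p+q)$, and $J$ is twice the Jensen–Shannon divergence. Perfect separation corresponds to $J=\log4$.

We study two objectives:

$$
L_K(\theta)=\sum_{k=1}^K J(W_k\mathbb P_\theta,W_k\mathbb P_x),
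\qquad
\mathcal L(\mu)=\mathbb E_W J(W\mu,W\mathbb P_x).
$$

The first is that of Neyshabur et al., with independent projections fixed before training. The second corresponds to drawing fresh projections. We write $L(\theta)=\mathcal L(\mathbb P_\theta)$, and $\mathcal L(X)$ for the value at the law of $X$.

We measure dimension by collision probabilities. For $A\ge1$, let $\mathcal C(s,A)$ be the set of distributions on the unit ball of $\mathbb R^d$ whose independent samples $X,X'$ satisfy

$$
\Pr(|X-X'|\le r)\le Ar^s\qquad\text{for all }r>0.
$$

For example, this holds for some $A$ if $Z$ has a bounded density on $\mathbb R^s$ and $G$ maps into the unit ball with $|G(z)-G(z')|\ge c|z-z'|$ on the support of $Z$. It also allows fractal distributions and non-integer $s$.

We call $\theta^*$ **identifiable** if, for each $u\ne0$, the function

$$
\omega\longmapsto u\cdot\nabla_\theta\,\mathbb E e^{i\omega\cdot G_\theta(Z)}\big|_{\theta=\theta^*}\tag{2}
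$$

is not identically zero.

We call $\theta^*$ **exponentially stable** for a loss if the loss is differentiable near $\theta^*$, and gradient descent with some fixed positive step size satisfies $|\theta_t-\theta^*|\le C\lambda^t|\theta_0-\theta^*|$ for all nearby $\theta_0$, with $\lambda<1$.

## 3 Main Results

All proofs are in the supplementary material.

**Stability.** We first displace a sample $X$ by an arbitrary bounded random vector $V$, which may depend on $X$. Write $\|V\|_\infty$ for the essential supremum of $|V|$.

**Theorem 3.1.** *Let $s>m+4$. There is a constant $C=C(m,s,A)$ such that the following holds for every $d$, every $\mathbb P_x$, and every $X$ with law in $\mathcal C(s,A)$.*

*(i) For almost every $W$, the vector $WX$ has a density $p_W$. For bounded $V$ there are integrable functions $g_W[V]$, linear in $V$, such that*

$$
\mathbb E[\nabla\ell(WX)\cdot WV]=\int\ell\,g_W[V]\qquad(\ell\in C^1(\mathbb R^m)).
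$$

*They vanish almost everywhere on $\{p_W=0\}$, and*

$$
\mathbb E_W\int\frac{|\nabla p_W|^2}{p_W}\le C,
\qquad
\mathbb E_W\int\frac{g_W[V]^2}{p_W}\le C\|V\|_\infty^2.
$$

*(ii) If the law of $X+V$ also lies in $\mathcal C(s,A)$, and $D_W^*$ is the optimal discriminator for $WX$, then*

$$
\left|\mathcal L(X+V)-\mathcal L(X)-\mathbb E_W\int g_W[V]\log(1-D_W^*)\right|\le C\|V\|_\infty^2.
$$

*(iii) If $\mathbb P_x\in\mathcal C(s,A)$, then $\mathcal L(X)\le\log4-1/C$.*

Part (i) bounds the Fisher information of every motion of the samples. Part (ii) is the inequality on which the analysis of gradient descent rests. Part (iii) rules out saturation when the data also have enough dimensions.

**Sharpness.** The strict inequality $s>m+4$ is necessary, even for translations.

**Theorem 3.2.** *Let $d\ge m+5$. There are $A$ and a random vector $X$, with $|X|\le1/2$ and law in $\mathcal C(m+4,A)$, such that, when $\mathbb P_x$ is the law of $X$,*

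$$
\limsup_{b\to0}\frac{\mathcal L(X+b)}{|b|^2}=\infty.
$$

No expansion as in Theorem 3.1(ii) is possible here. Adding the expansions for $V=b$ and $V=-b$ would give $\mathcal L(X+b)=O(|b|^2)$. Since $\mathcal C(m+4,A)\subset\mathcal C(s,A)$ for $s\le m+4$, the threshold is exact.

**Fixed projections.** Now let the latent space be a closed manifold, meaning compact and without boundary. Normalized Gaussian noise, which is uniform on a sphere, is an example.

**Theorem 3.3.** *Let $\mathbb P_z$ have a smooth positive density on a closed $s$-dimensional manifold. Let $G$ be smooth in $(\theta,z)$, and let $\mathbb P_x=\mathbb P_{\theta^*}$.*

*(a) Suppose $s\ge m+4$, $G_{\theta^*}$ is an immersion, $\theta^*$ is identifiable, and $K\ge n$. Then, almost surely, $L_K$ has a Lipschitz gradient near $\theta^*$ and $\theta^*$ is exponentially stable.*

*(b) Suppose $s\le m+3$ and the parameters include a free output bias, so that $G_{(\vartheta,b)}=\widetilde G_\vartheta+b$. Then $\theta^*$ is not exponentially stable for $L_K$, for any $K\ge1$ and any rank-$m$ matrices $W_1,\dots,W_K$.*

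To see where the number four comes from, project the uniform distribution on the unit sphere $S^s$ orthogonally onto $m\le s$ coordinates. At a small distance $t$ from the edge of its support, the density is of order $t^{(s-m-1)/2}$. Its Fisher information is finite exactly when $s-m>3$. Theorem 3.3 shows that this threshold governs every generator satisfying its hypotheses.

## 4 Consequences for Training

Assume that $G_\theta(z)$ lies in the unit ball and is measurable in $z$. Assume that its Jacobian in $\theta$ has operator norm at most $M$ and is $M$-Lipschitz in $\theta$. Let $\Theta$ be an open set on which $\mathbb P_\theta\in\mathcal C(s,A)$, where $s>m+4$.

Call a measurable family of $C^1$ discriminators $D_W$ **$(\varepsilon,B)$-accurate** at $\theta$ if $0<D_W\le1-e^{-B}$ and it falls short of the supremum in (1) by at most $\varepsilon$ on average over $W$. Holding $D_W$ fixed, the generator receives

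$$
\widehat g_W=\nabla_\theta\,\mathbb E_Z\log(1-D_W(WG_\theta(Z))).
$$

**Corollary 4.1.** *Under these assumptions, the following hold for every data distribution, with $C=C(m,s,A)$ and $\beta=C(M+M^2)$.*

*(a) For $\theta,\theta'\in\Theta$,*

$$
|L(\theta')-L(\theta)-\nabla L(\theta)\cdot(\theta'-\theta)|\le\tfrac\beta2|\theta'-\theta|^2. \tag{3}
$$

*In particular, $\nabla L$ is $\beta$-Lipschitz on convex subsets of $\Theta$.*

*(b) Any $(\varepsilon,B)$-accurate family satisfies*

$$
|\mathbb E_W\widehat g_W-\nabla L(\theta)|^2\le CM^2(2+B)\varepsilon,
\qquad
\mathbb E_W|\widehat g_W|^2\le CnM^2B^2.
$$

*(c) Run $\theta_{t+1}=\theta_t-T^{-1/2}\widehat g_{W_t}$ for $T$ steps, with a fresh projection and an $(\varepsilon,B)$-accurate family at each step. If the iterates almost surely stay in $\Theta$, then*

$$
\frac1T\sum_{t<T}\mathbb E|\nabla L(\theta_t)|^2
\le\frac{C(1+\beta nM^2B^2)}{\sqrt T}+CM^2(2+B)\varepsilon.
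$$

*(d) If $\mathbb P_x=\mathbb P_{\theta^*}$ for an identifiable $\theta^*\in\Theta$, then $\theta^*$ is exponentially stable for $L$.*

**Scope.** These results concern the population minimax objective. They do not assert convergence to a global optimum from an arbitrary start, and the corollary assumes that the generator does not collapse. The experiments of Neyshabur et al. use convolutional projections and the non-saturating loss. Their face experiments have $m=1024$ and a 100-dimensional latent vector, which is outside the stable range found here. Our theorems therefore do not explain those experiments.

## 5 Conclusion

Gaussian projections can make the original GAN objective smooth even when the distributions are singular. The threshold is $s>m+4$ for general correlation-dimension bounds, and $s\ge m+4$ for the manifold generators of Theorem 3.3.

One intermediate case remains open. Under the stronger condition $\mu(B(x,r))\le Ar^s$ for all balls, the sphere and Theorem 3.1 place the threshold between $m+3$ and $m+4$. It would also be useful to treat convolutional projections and simultaneous updates of the two players.

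---

# Supplementary Material

## A Theory

### Stability

Both positive theorems use the following expansion, valid on any $\sigma$-finite measure space. Constants may change from line to line.

**Lemma A.1.** *Let $p$ and $p'=p+hg+e$ be probability densities, where $0<h\le2$. Let $0<\eta\le1/4$. Suppose that for every measurable $S$, with $\tau=\int_Sp$,*

$$
\int_S|g|\le C_0\tau^{1/2+\eta},
\qquad
\int_S|e|\le C_0h^2(\tau+h)^\eta. \tag{4}
$$

*Then, with constants and error bounds depending only on $C_0$ and $\eta$:*

*(a) $g=0$ almost everywhere on $\{p=0\}$, and $\int|g/p|^{2+\eta}p\le C$. This uses only the first bound in (4).*

*(b) For any $q\ge0$ with $\int q\le1$, setting $\Lambda=\log(1+q/p)$ on $\{p>0\}$,*

$$
\left|\int\varphi(p',q)-\int\varphi(p,q)+h\int g\Lambda\right|\le Ch^2.
$$

*(c) $J(p',p)=\frac{h^2}4\int g^2/p+o(h^2)$ as $h\to0$.*

**Proof.** (a) First take $S=\{p=0\}$. Next take $S=\{|g|>tp\}$, which gives $t\tau\le C_0\tau^{1/2+\eta}$. Hence $\tau\le Ct^{-2-4\eta}$ for $t\ge1$. Integrate this tail bound.

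(b) Since $\int pe^\Lambda\le2$, we have $\int_{\Lambda>t}p\le2e^{-t}$. All moments of $\Lambda$ under $p$ are therefore bounded, and so is $\int|g|\Lambda$. As $|\int\varphi|\le\log4$, we may assume $h\le1/2$.

Let $S_0=\{p\le h^3q\}$. Then $\int_{S_0}p\le h^3$, and (4) gives $\int_{S_0}p'\le Ch^{2+\eta}$. With $\lambda=\eta/(2+\eta)$,

$$
|\varphi(a,q)|\le a+a\log(1+q/a)\le a+Ca^{1-\lambda}q^\lambda.
$$

By Hölder's inequality, both $\varphi$ terms contribute $O(h^2)$ on $S_0$. Also

$$
\int_{S_0}p\Lambda^2\le(h^3)^{2/3}\left(\int p\Lambda^6\right)^{1/3}\le Ch^2.
$$

Thus $h\int_{S_0}|g|\Lambda\le Ch^2$, by (a) and Cauchy–Schwarz.

Outside $S_0$, put $\Delta=p'-p$ and $R=\varphi(p',q)-\varphi(p,q)+\Delta\Lambda$. The integrand to be bounded is $R-e\Lambda$. Here $\Lambda\le\log(1+h^{-3})$, so (4) gives

$$
\int_{S_0^c}|e|\Lambda\le C_0h^2\int_0^{\log(1+h^{-3})}(2e^{-t}+h)^\eta\,dt\le Ch^2.
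$$

The function $a\mapsto\varphi(a,q)$ is nonincreasing. Its derivative at $p$ is $-\Lambda$, and its second derivative lies in $[0,1/a]$. Consequently,

$$
0\le R\le p'\log(p'/p)-\Delta\le\Delta^2/p.
$$

Moreover, $R\le\Delta\Lambda$ when $\Delta\ge0$, and $R\le|\Delta|$ when $\Delta<0$. Considering separately $|e|\le h|g|$ and $|e|>h|g|$, we obtain

$$
R\le4h^2g^2/p+2|e|(1+\Lambda). \tag{5}
$$

Its integral over $S_0^c$ is $O(h^2)$.

(c) When $q=p$, we have $J(p',p)=\int R$ with $\Lambda=\log2$, and (5) holds almost everywhere. Let $S_1=\{h|g|+|e|\ge h^{1/2}p\}$. Then $\int_{S_1}p\le Ch^{1/2}$, so (a), (4) and (5) give $\int_{S_1}R=o(h^2)$.

Outside $S_1$, Taylor's formula gives $R=(1+O(h^{1/2}))\Delta^2/(4p)$. Finally,

$$
\int_{S_1^c}e^2/p\le h^{1/2}\int|e|\le Ch^{5/2}.
$$

Substituting $\Delta=hg+e$ proves the claim. ∎

In the next lemma, $Z$ denotes all randomness other than $W$. A **monomial weight** is a product $\Pi=\prod_{j=1}^k(Wb_j)_{i_j}$, where $b_j=b_j(Z)$ and $|b_j|\le1$.

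**Lemma A.2.** *Let $U=U(Z)$ satisfy $|U|\le1$, and let $F(\xi)=\mathbb E_Z[\Pi e^{-i\xi\cdot WU}]$. If $U'$ is an independent copy of $U$, then*

$$
\mathbb E_W|\partial^\alpha F(\xi)|^2\le C_{k,\alpha}\,\mathbb E e^{-|\xi|^2|U-U'|^2/4}.
$$

**Proof.** Differentiation only adds factors $-i(WU)_j$, so take $\alpha=0$. Expand $|F|^2$ using independent copies $Z,Z'$, and put $\Xi=\xi(U-U')^T$. For any polynomial $Q$,

$$
\mathbb E_W[Q(W)e^{-i\langle W,\Xi\rangle}]=e^{-|\Xi|^2/2}\,\mathbb E_WQ(W-i\Xi).
$$

Here $Q=\Pi\Pi'$ is a product of $2k$ linear forms of norm at most one. The modulus of the right side is therefore at most $C_k(1+|\Xi|)^{2k}e^{-|\Xi|^2/2}\le C_k'e^{-|\Xi|^2/4}$. Finally, $|\Xi|=|\xi||U-U'|$. ∎

For functions of $(W,u)$, with $u\in\mathbb R^m$, we now let $\int$ include the expectation over $W$, and write $\|f\|=\int|f|$.

**Lemma A.3.** *Let $0<\kappa\le1/2$ and $f\ge0$. Suppose that $f$ and its weak $u$-derivatives of orders one and two have norm at most $C_0$, and that*

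$$
\|\nabla^2f(\cdot+y)-\nabla^2f\|\le C_0|y|^\kappa\qquad(|y|\le1). \tag{6}
$$

*Then for every measurable set $S$ of pairs $(W,u)$, with $\tau=\int_Sf$ and $\eta=\kappa/8$,*

$$
\int_S|\nabla^2f|\le C\tau^\eta,
\qquad
\int_S|\nabla f|\le C\tau^{(1+\eta)/2},
$$

*where $C=C(C_0,m,\kappa)$.*

**Proof.** It suffices to prove the bounds for any $\tau\in(0,1]$ with $\int_Sf\le\tau$.

Fix a unit vector $v$ and put $k=\partial_v^2f$. Cut the lines parallel to $v$ into intervals $I$ of length $\delta\le1$. Let $c_I$ be the mean of $k$ on $I$, and let $o_I=\int_I|k-c_I|$. Then

$$
o_I\le\frac1\delta\int_{-\delta}^{\delta}\int_I|k(t+y)-k(t)|\,dt\,dy.
$$

By (6), the total of the $o_I$, integrated over lines and $W$, is at most $C\delta^\kappa$.

On almost every line, $f$ has two integrable derivatives. Let $Q_I$ be the quadratic with $Q_I''=c_I$ that matches $f$ and $f'$ at the left endpoint of $I$. Then $|f-Q_I|\le\delta o_I$ on $I$.

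Put $\sigma=|S\cap I|$. If $c_I\neq0$, the set $\{|Q_I|\le t\}$ has length at most $4\sqrt{t/|c_I|}$. Taking $t=|c_I|\sigma^2/64$ gives the Remez-type bound

$$
\int_{S\cap I}|Q_I|\ge|c_I|\sigma^3/128.
$$

For $0<\zeta\le1$, distinguish the cases $\sigma<\zeta\delta$ and $\sigma\ge\zeta\delta$. This yields

$$
\int_{S\cap I}|k|\le o_I+|c_I|\sigma
\le o_I+\zeta\int_I|k|+\frac{128}{\zeta^2\delta^2}\left(\int_{S\cap I}f+\delta^2o_I\right).
$$

Summing and integrating,

$$
\int_S|k|\le C\left(\zeta+\zeta^{-2}(\tau\delta^{-2}+\delta^\kappa)\right).
$$

Choose $\delta=\tau^{1/(2+\kappa)}$ and $\zeta=\delta^{\kappa/3}$. The right side is at most $C\tau^{\kappa/8}$. Mixed derivatives follow by polarization.

For the gradient, expand $0\le f(u\pm tv)$ to second order, where $0<t\le1$. By (6), both remainders have norm at most $Ct^{2+\kappa}$. At each point, choose the sign that makes the linear term nonpositive. Integrating over $S$ gives

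$$
\int_S|\partial_vf|\le\tau/t+Ct\tau^\eta+Ct^{1+\kappa}.
$$

Take $t=\tau^{(1-\eta)/2}$, and note that $(1-\eta)(1+\kappa)\ge1+\eta$. ∎

**Proof of Theorem 3.1.** Decreasing $s$, we may assume $s=m+4+2\kappa$ with $0<\kappa\le1/2$. Write $\langle\xi\rangle=1+|\xi|$. Integrating the collision bound gives, for fixed $c>0$,

$$
\mathbb E e^{-c|\xi|^2|X-X'|^2}\le C\langle\xi\rangle^{-s}. \tag{7}
$$

Since $(1+|u|)^{-2m}$ is integrable, Cauchy–Schwarz and Plancherel give

$$
\|f\|^2\le C\sum_{|\alpha|\le m}\mathbb E_W\int_{\mathbb R^m}|\partial^\alpha\widehat f(\xi)|^2\,d\xi. \tag{8}
$$

*Weighted densities.* For a monomial weight $\Pi$ of degree at most two, consider the measure $E\mapsto\mathbb E_Z[\Pi\mathbf 1_{WX\in E}]$. By Lemma A.2 and (7), it has a density $f_\Pi$ for almost every $W$, and

$$
\mathbb E_W|\partial^\alpha\widehat f_\Pi|^2\le C\langle\xi\rangle^{-s}\qquad(|\alpha|\le m).
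$$

By (8), $f_\Pi$ and its first two derivatives have bounded norm.

For $|y|\le1$, the multiplier $\xi_i\xi_j(e^{iy\cdot\xi}-1)$ and its derivatives up to order $m$ are bounded by $C\langle\xi\rangle^2\min(1,|y|\langle\xi\rangle)$. Since

$$
\int_{\mathbb R^m}\langle\xi\rangle^{4-s}\min(1,|y|\langle\xi\rangle)^2\,d\xi\le C|y|^{2\kappa},
$$

the function $f_\Pi$ also satisfies (6). These bounds extend to fixed linear combinations of such weights.

*Part (i).* We may assume $h=\|V\|_\infty>0$. Put $a=WV/h$ and

$$
p=f_1,\qquad g=-\sum_i\partial_if_{a_i},\qquad g_2=\sum_{i,j}\partial_i\partial_jf_{a_ia_j}.
$$

For fixed $W$ these functions have compact support. Integration by parts shows that $g_W[V]=hg$ satisfies the stated identity.

Each of $1,a_i,a_ia_j$ is a linear combination of squares $w=(c_0+c\cdot a)^2$ from a fixed finite list. Lemma A.3 applies to each $f_w\ge0$. Given $Z$, the coordinates of $a$ are Gaussian with variance at most one. Hence, for $\tau=\int_Sp$ and any fixed $\lambda\in(0,1)$, Hölder's inequality gives

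$$
\int_Sf_w=\mathbb E_{W,Z}[w\,\mathbf 1_S(W,WX)]\le C_\lambda\tau^{1-\lambda}.
$$

Choose $\lambda$ so that $(1-\lambda)(1+\kappa/8)>1$. Then, for some $\eta\in(0,\kappa/8]$ depending only on $\kappa$,

$$
\int_S(|g|+|\nabla p|)\le C\tau^{1/2+\eta},
\qquad
\int_S|g_2|\le C\tau^\eta. \tag{9}
$$

Lemma A.1(a), applied to $g$ and to each $\partial_ip$, proves (i).

*Part (ii).* Now $h\le2$. Let $p'$ be the density of $W(X+V)$, and put $r=p'-p-hg-h^2g_2/2$. Taylor's formula gives

$$
\widehat r(\xi)=\frac{h^3}2\int_0^1(1-t)^2\,\mathbb E_Z\left[(-i\xi\cdot a)^3e^{-i\xi\cdot W(X+tV)}\right]dt.
$$

The vector $U=X+tV$ lies in the unit ball, and $|U-U'|^2\ge\frac12|X-X'|^2-4h^2$. For $|\xi|\le2/h$, Lemma A.2 and (7) therefore give

$$
\mathbb E_W|\partial^\alpha\widehat r|^2\le Ch^6\langle\xi\rangle^{6-s}.
$$

For $|\xi|>2/h$, estimate the four terms of $r$ separately, using the hypothesis on $X+V$ for $p'$. This gives the bound $Ch^4\langle\xi\rangle^{4-s}$.

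As $4<s-m<6$, both bounds integrate over their ranges to at most $Ch^{s-m}$. By (8), $\|r\|\le Ch^{2+\kappa}$. Together with (9), this verifies (4) for $e=h^2g_2/2+r$.

Let $q(W,\cdot)$ be the density of the absolutely continuous part of $W\mathbb P_x$. The singular part contributes nothing to $\int\varphi$, since $\varphi(0,q)=0$. Lemma A.1(b) now proves (ii), because $-\Lambda=\log(1-D_W^*)$.

*Part (iii).* Let $Y\sim\mathbb P_x$ be independent of $X$. Plancherel gives

$$
\int pq=(2\pi)^{-m/2}\,\mathbb E|X-Y|^{-m}\ge(8\pi)^{-m/2}.
$$

Split $p$ into frequencies below and above $R$. The low part is bounded by $C_1R^m$. The high part has squared $L^2$ norm at most $CR^{m-s}$, averaged over $W$. With $t=2C_1R^m$, it follows that $\int_{p>t}p^2\le CR^{m-s}$, and the same holds for $q$. Thus

$$
\int pq\le t\int\min(p,q)+CR^{m-s}.
$$

A sufficiently large constant $R$ gives $\int\min(p,q)\ge1/C$. Finally, $-\varphi(p,q)\ge(\log2)\min(p,q)$. No constant in the proof depends on $d$. ∎

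### Sharpness

We will use the bound

$$
J(p,q)\ge\int\frac{(p-q)^2}{2(p+q)}\ge\frac12\int(\sqrt p-\sqrt q)^2. \tag{10}
$$

The first inequality is Pinsker's inequality for Bernoulli distributions, applied pointwise.

**Proof of Theorem 3.2.** For $j\ge j_0$, with $j_0$ large, put

$$
\delta_j=2^{-j},\qquad N_j=\lceil j^{-2}\delta_j^{-m}\rceil,\qquad w_j=j\delta_j^{m+2}.
$$

At level $j$, take $N_j$ balls of radius $\delta_j$ and spread mass $w_j$ uniformly over each. Choose all centers independently and uniformly in $B(0,1/4)$. The total mass is finite and deterministic. We normalize it at the end.

*Collisions.* Pairs at distance at most $r$ drawn from the same ball have total mass at most

$$
\sum_jN_jw_j^2\min(1,(r/\delta_j)^d)
\le2\sum_j\delta_j^{m+4}\min(1,(r/\delta_j)^d)\le Cr^{m+4},
$$

because $d>m+4$. For pairs drawn from different balls, the integral of $|x-x'|^{-m-4}$ has finite expectation over the centers, for the same reason. It is therefore almost surely finite. By Markov's inequality, the normalized measure almost surely belongs to $\mathcal C(m+4,A)$ for some $A$.

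*Fisher information.* Fix $W$ of rank $m$, and let $p$ be the projected density. Whether $\sqrt p$ belongs to the Sobolev space $H^1$ is unchanged by an invertible linear map. We may therefore assume that $W$ has orthonormal rows.

To a level-$j$ ball centered at $c$, associate the disc $B(Wc,3\delta_j)\subset\mathbb R^m$. Call the ball *good* if both of the following hold:

1. Its disc is disjoint from the discs of all other balls of level at most $j$.
2. Balls of higher levels project mass at most $w_j/4$ into its disc.

The discs of good balls are pairwise disjoint. Since $Wc$ has a bounded density, the two conditions fail with probabilities at most

$$
C\sum_{l\le j}N_l\delta_l^m\le C/j_0
\qquad\text{and}\qquad
\frac{C\delta_j^m}{w_j}\sum_{l>j}N_lw_l\le C/j^2.
$$

Choose $j_0$, independently of $W$, so that each ball is good with probability at least $3/4$.

For a good ball, $B(Wc,\delta_j)$ has mass at least $w_j$, while its translate by $2\delta_je_1$ has mass at most $w_j/4$. If $\sqrt p\in H^1$, then

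$$
\frac{w_j}4\le\int_{B(Wc,\delta_j)}\left|\sqrt{p(u+2\delta_je_1)}-\sqrt{p(u)}\right|^2du
\le4\delta_j^2\int_{B(Wc,3\delta_j)}|\nabla\sqrt p|^2.
$$

So $\sqrt p\in H^1$ forces the sum of $w_j\delta_j^{-2}$ over good balls to converge.

The sum over all balls is at least $\sum_j1/j=\infty$. By Markov's inequality, good balls contribute at least half of any given partial sum with probability at least $1/2$. Their sum thus diverges with probability at least $1/2$. By Fubini, we can fix centers for which the collision bound holds and $\sqrt{p_W}\notin H^1$ for a set of $W$ of positive probability.

Suppose now that $\mathcal L(X+b)=O(|b|^2)$. By (10) and Fatou's lemma, for almost every $W$,

$$
\liminf_{t\to0}\ t^{-2}\sum_{i=1}^d\left\|\sqrt{p_W}(\cdot-tWe_i)-\sqrt{p_W}\right\|_2^2<\infty.
$$

The vectors $We_i$ span $\mathbb R^m$, so $\sqrt{p_W}\in H^1$ almost surely. This is a contradiction. ∎

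### Convergence

**Lemma A.4.** *Suppose a loss $L$ satisfies (3) near $\theta^*$, and $L(\theta^*+u)=\frac12u^THu+o(|u|^2)$ with $H$ positive definite. Then $\theta^*$ is exponentially stable.*

**Proof.** Apply (3) at $\theta^*+u$ with increment $\lambda|u|v$, where $|v|=1$ and $0<\lambda<1$. This gives

$$
v\cdot\nabla L(\theta^*+u)=v^THu+O(\lambda|u|)+o(|u|)/\lambda.
$$

Letting first $u$ and then $\lambda$ tend to zero shows that $\nabla L(\theta^*+u)=Hu+o(|u|)$. Any step size below $2/\|H\|$ therefore reduces $|u|$ by a fixed factor near $\theta^*$. ∎

**Proof of Theorem 3.3(a).** Fix a Riemannian metric on the latent manifold. For one projection, put $F_\theta=WG_\theta$, $T=D_zF_\theta$, and $\rho=1+1/\sigma_m(T)$, where $\sigma_m$ is the $m$-th singular value. Constants in this proof may depend on $W$, $G$ and $\mathbb P_z$.

*Step 1: uniform integrability.* We claim that for almost every $W$ there is a neighborhood of $\theta^*$ on which

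$$
\sup_\theta\mathbb E_Z\rho^{9/2}<\infty. \tag{11}
$$

In a chart, $(W,z)\mapsto WD_zG_{\theta^*}(z)$ is a submersion onto the $m\times s$ matrices, because $G_{\theta^*}$ is an immersion. By the parametric transversality theorem, for almost every $W$ the map $z\mapsto T$ is transverse to each manifold of matrices of fixed rank.

Suppose $T$ has rank $m-c$ at $(\theta^*,z_0)$, where $c\ge1$. Choose an invertible minor of that size, and let $N$ be its Schur complement, of size $c\times(s-m+c)$. Locally, the matrices of rank $m-c$ are those with $N=0$. Transversality says that $z\mapsto N$ is a submersion at $z_0$.

On a small neighborhood of $z_0$, the image of $\mathbb P_z$ under $N$ therefore has bounded density and bounded support, uniformly for $\theta$ near $\theta^*$. Block elimination gives $\rho\le C(1+1/\sigma_c(N))$. Moreover,

$$
\sigma_c(N)^{-2}\le\operatorname{tr}\big((NN^T)^{-1}\big)=\sum_{i=1}^c d_i^{-2},
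$$

where $d_i$ is the distance from row $i$ to the span of the other rows. Given almost any choice of those rows, $d_i$ is the norm of a component of dimension $s-m+1\ge5$. Thus $d_i^{-9/2}$ is locally integrable. Near points of full rank, $\rho$ is bounded. Compactness proves (11).

*Step 2: integration by parts.* Let $T^+=T^T(TT^T)^{-1}$ where $T$ has full rank. Write $T=RO$, where $R=(TT^T)^{1/2}$ and $O$ has orthonormal rows. The identity

$$
(T+E)^+=(O+R^{-1}E)^+R^{-1}
$$

shows that the derivatives of $T^+$ of order $k$ in $(\theta,z)$ are $O(\rho^{k+1})$.

Along a segment $\theta+tu$ near $\theta^*$, with $|u|=1$, write $F_t=F_{\theta+tu}$. Define

$$
Y=T^+\partial_tF_t,\qquad \mathcal D\psi=\partial_t\psi-\operatorname{div}(\psi Y),
$$

where the divergence is taken with respect to $\mathbb P_z$. Since $TY=\partial_tF_t$, integration by parts gives

$$
\frac d{dt}\mathbb E[\psi\,\ell(F_t)]=\mathbb E[(\mathcal D\psi)\,\ell(F_t)] \tag{12}
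$$

for $\ell\in C^1$ and smooth $\psi$ supported where $T$ has full rank.

Put $H_1=\mathcal D1=O(\rho^2)$ and $H_2=\mathcal DH_1=O(\rho^4)$. Identity (12) extends to $\psi=1$ and $\psi=H_1$. To see this, multiply $\psi$ by $\chi(|T^+|^2/j^2)$, where $\chi$ is a smooth cutoff equal to one near zero and $|\cdot|$ is the Frobenius norm. The errors are $O(\rho^4)$ and are supported where $\rho\ge cj$, for a constant $c>0$. By (11), they vanish as $j\to\infty$, uniformly in $t$.

Since $F_t$ is a submersion almost everywhere, its law has a density $p_t$. Let $g_t$ and $k_t$ be the densities of the images of $H_1\mathbb P_z$ and $H_2\mathbb P_z$. By (12),

$$
\|p_t-p_0\|_1\le Ct,
\qquad
e:=p_h-p_0-hg_0=\int_0^h(h-t)k_t\,dt.
$$

By (11), $H_1$ is bounded in $L^{9/4}$ and $H_2$ in $L^{9/8}$. For $\tau=\int_Sp_0$ and $t\le h$, Hölder's inequality gives

$$
\int_S|g_0|\le C\tau^{5/9},
\qquad
\int_S|k_t|\le C\left(\int_Sp_t\right)^{1/9}\le C(\tau+h)^{1/9}.
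$$

Thus (4) holds with $\eta=1/18$, uniformly in $\theta$ and $u$. Also $g_0$ is linear in $u$.

Lemma A.1(b) shows that $L_K$ satisfies (3) near $\theta^*$, so its gradient is Lipschitz there. Lemma A.1(c) gives

$$
L_K(\theta^*+u)=\frac14\sum_{k=1}^K\int\frac{g^{(k)}[u]^2}{p^{(k)}}+o(|u|^2),
$$

where $p^{(k)}$ and $g^{(k)}[u]$ are $p_0$ and $g_0$ at $\theta^*$ for the projection $W_k$.

*Step 3: nondegeneracy.* Condition on $W_1,\dots,W_k$, and suppose some $u\ne0$ has $g^{(j)}[u]=0$ for all $j\le k$. The function (2) is real analytic and not identically zero. It is therefore almost surely nonzero at the first row of $W_{k+1}$. That value equals $\int e^{iy_1}g^{(k+1)}[u](y)\,dy$.

Each new projection thus lowers the dimension of the common null space until it is zero. For $K\ge n$ the quadratic form is positive definite, and Lemma A.4 applies. ∎

**Proof of Theorem 3.3(b).** Suppose $\theta^*$ is exponentially stable. The bound on the first iterate gives $|\nabla L_K(\theta)|\le C|\theta-\theta^*|$. Since $L_K(\theta^*)=0$, the mean value theorem gives $L_K(\theta)\le C|\theta-\theta^*|^2$.

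Let $F=W_1G_{\theta^*}$, and let $\nu$ be the law of $F(Z)$. Varying the bias gives $J(\nu(\cdot-y),\nu)\le C|y|^2$ for small $y\in\mathbb R^m$. By (10), translation of $\nu$ is continuous in total variation. Its mollifications therefore converge in total variation, so $\nu$ has a density $p$. In particular, $s\ge m$. The same bound gives $\sqrt p\in H^1$.

Write $F=(F_1,F')$, with $F'$ absent when $m=1$. The law of $F'$ has a density. By Sard's theorem, for almost every $y$ under this law, the fiber $\{F'=y\}$ is a nonempty closed manifold of dimension $k=s-m+1\le4$. By the coarea formula, the conditional law of $Z$ has a smooth positive density on it.

Let $F_1$ attain its maximum $t_y$ on this fiber at $z_y$. For almost every such $y$, the function $\sqrt{p(\cdot,y)}$ belongs to $H^1(\mathbb R)$ and vanishes above $t_y$. Hardy's inequality gives

$$
\int_{-\infty}^{t_y}\frac{p(t,y)}{(t_y-t)^2}\,dt\le4\int\left|\partial_t\sqrt{p(t,y)}\right|^2dt<\infty.
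$$

On the other hand, $t_y-F_1(z)\le C_y\operatorname{dist}(z,z_y)^2$ on the fiber near $z_y$. Therefore

$$
\mathbb E[(t_y-F_1)^{-2}\mid F'=y]\ge c_y\int_0^{r_y}r^{k-5}\,dr=\infty,
$$

a contradiction. ∎

**Proof of Corollary 4.1.** (a) Apply Theorem 3.1(ii) with $X=G_\theta(Z)$ and $V=G_{\theta'}(Z)-X$. We have

$$
\|V\|_\infty\le M|\theta'-\theta|,
\qquad
\|V-D_\theta G\,(\theta'-\theta)\|_\infty\le\tfrac M2|\theta'-\theta|^2.
$$

The linear functional in that theorem has norm at most $C$, by part (i) and the bound on $\int p\Lambda^2$. This proves differentiability and (3). The two-sided bound (3) is the standard characterization of a $\beta$-Lipschitz gradient.

(b) Let $\ell=\log((1-D_W)/(1-D_W^*))$ on $\{p>0\}$, so that $\ell\ge-B$. The shortfall in (1) is the integral of the Bernoulli relative entropy of $D_W^*$ with respect to $D_W$, against the sum of the two projected distributions. Write this entropy as the sum of two nonnegative terms of the form $a\log(a/b)-a+b$, and keep the term with $a=1-D_W^*$. This gives

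$$
\varepsilon\ge\mathbb E_W\int p\,(e^\ell-1-\ell)\ge\frac1{2+B}\,\mathbb E_W\int p\,\ell^2.
$$

For negative $\ell$ we used $e^{-x}-1+x\ge x^2/(2+x)$, valid for $x\ge0$.

For a unit vector $u$, put $g=g_W[D_\theta G\,u]$. Then

$$
u\cdot(\mathbb E_W\widehat g_W-\nabla L)=\mathbb E_W\int g\ell,
\qquad
|u\cdot\widehat g_W|^2\le B^2\int g^2/p.
$$

Cauchy–Schwarz and Theorem 3.1(i) prove the first claim. Summing the second bound over an orthonormal basis proves the other.

(c) Put $\gamma=T^{-1/2}$, and let $\mathbb E_t$ denote expectation given the past. By (3),

$$
\mathbb E_tL(\theta_{t+1})\le L(\theta_t)-\frac\gamma2|\nabla L(\theta_t)|^2
+\frac\gamma2|\mathbb E_t\widehat g_{W_t}-\nabla L(\theta_t)|^2
+\frac{\beta\gamma^2}2\mathbb E_t|\widehat g_{W_t}|^2.
$$

Sum over $t$, and use (b) and $0\le L\le\log4$.

(d) The proof of Theorem 3.1(ii) verifies (4). Lemma A.1(c) and the linearization of $V$ in (a) therefore give

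$$
L(\theta^*+u)=\frac14\,\mathbb E_W\int\frac{g_W[D_\theta G\,u]^2}{p_W}+o(|u|^2).
$$

If this quadratic form vanished at some $u\ne0$, the continuous function (2) would vanish at the first row of almost every $W$, and hence everywhere. Identifiability excludes this, and Lemma A.4 completes the proof. ∎
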